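# When Do Graph Mincuts Tolerate Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph mincut algorithm of Blum and Chawla ties each labeled example to its class with an edge of infinite weight, so it reproduces every wrong label it is given. Yet it was observed to be robust to label noise. We characterize the graphs on which this happens, among all connected graphs of bounded degree and a wider class of weighted graphs. When a vanishing fraction $p$ of the examples is labeled, the only obstruction is that a constant fraction of the graph splits into pieces with about $1/p$ vertices and bounded boundary. Without this obstruction, mincut approximately minimizes an explicit deterministic objective, and it attains the Bayes error for every target with a small cut. With it, any positive noise rate defeats mincut, even for a constant target. In particular, a family of such graphs on which mincut tolerates 1% noise also tolerates 49% noise.

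## 1. Introduction

Graph-based learning algorithms use unlabeled examples to carry information from the labeled ones to the rest of a dataset. The algorithm of Blum and Chawla (2001) does this by finding the lightest cut that separates the positive examples from the negative ones. Their generative model leaves out label noise, but they report that the algorithm withstands noise in experiments, and that this depends strongly on how the graph is built. Since the algorithm can never overrule a label, it is natural to ask which graphs make it robust, and why.

The existing theory of mincut does not say. In a connected graph, the labelings that cut at most $k$ edges have VC-dimension $O(k)$ (Kleinberg, 2000; Kleinberg et al., 2004). Error bounds in terms of cut size were developed by Blum et al. (2004) and Hanneke (2006). But a cut that fits $m$ noisy labels has size of order $m$, so these bounds do not tend to zero. Jung et al. (2019) give flow conditions for recovery from exact labels.

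More is known for related algorithms on special graphs. Harmonic interpolation of noisy labels is consistent on the complete graph (Belkin et al., 2018), and on kernel graphs when most examples are labeled (Du et al., 2017). Calder et al. (2020) treat low labeling rates on geometric graphs, with exact labels. The closest work is that of García Trillos and Murray (2017), who identify the overfitting and consistent regimes of a cut objective with finite label penalties. Their data is fully labeled, and their graphs are random geometric graphs of superlogarithmic degree. We know of no earlier necessary and sufficient condition on the graph.

In this paper, we give such a condition, with no geometric assumptions. Here is a special case.

> Take a sequence of connected graphs of bounded degree, and label each of the $n$ vertices with probability $p\to0$, where $pn\to\infty$. Every vertex is truly positive, but each label is flipped with a fixed probability $\eta\in(0,1/2)$. Then the error of mincut tends to zero if and only if, for every $\epsilon>0$, the graph has only $o(pn)$ disjoint sets with at least $\epsilon/p$ vertices and at most $1/\epsilon$ outgoing edges.

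The condition does not involve $\eta$. It holds for planar grids and 3-regular expanders, and it fails for every tree of bounded degree. Thus mincut can reach the Bayes error with three neighbors per example, whereas a nearest-neighbor vote needs a growing number.

Section 2 gives the model and the main theorem. Sections 3 and 4 prove its two directions, with finite-sample bounds. Section 5 applies it to specific graphs, and Section 6 concludes.

## 2. The Graph Mincut Algorithm with Noisy Labels

Let $G=(V,E)$ have $n$ vertices and positive edge weights $w$. We identify a labeling with its set $S$ of positive vertices. We write $\mathrm{cut}(S)$ for the weight of the edges leaving $S$, and set $\deg(v)=\mathrm{cut}(\{v\})$ and $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. Symmetric difference is written $\oplus$, and satisfies $\mathrm{cut}(S\oplus S')\le \mathrm{cut}(S)+\mathrm{cut}(S')$. The letter $C$ denotes absolute constants.

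We assume that
$$\mathrm{cut}(S)\ge1\ \text{ for all }\emptyset\ne S\ne V,\qquad \frac1n\sum_v\deg(v)^2\le\Delta^2. \tag{1}$$
This covers connected unweighted graphs of maximum degree $\Delta$. After rescaling, it also covers any weighted graph whose degrees are within a factor $\Delta$ of its edge connectivity. Note that $\Delta\ge1$, and that $\mathrm{vol}(S)\le\Delta\sqrt{n|S|}$ by Cauchy–Schwarz.

Learning proceeds as follows.

1. Each vertex joins the labeled set $L$ independently with probability $p\le1/2$. We write $m=pn$ and assume $m\ge2$.
2. Each $v\in L$ is independently labeled positive with probability $\beta(v)$, and negative otherwise. The function $\beta:V\to[0,1]$ is unknown.
3. A set is *feasible* if it contains all positive labels and no negative ones. The algorithm outputs a feasible set $\hat S$ of minimum cut. Ties may be broken by any rule.

Let $\mathrm{err}_v(S)$ be $1-\beta(v)$ if $v\in S$, and $\beta(v)$ otherwise. The excess of $S$ over the Bayes error is
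$$\mathrm{ex}(S)=\frac1n\sum_v\big(\mathrm{err}_v(S)-\min\{\beta(v),1-\beta(v)\}\big).$$

**Pockets.** An *$\epsilon$-pocket* is a set $P$ with $|P|\ge\epsilon/p$ and $\mathrm{cut}(P)\le1/\epsilon$. The *pocket density* $\pi=\pi(G,p)$ is the largest $\epsilon\le1$ for which $G$ has at least $\epsilon m$ disjoint $\epsilon$-pockets. Taking $P=V$ shows that $\pi\ge1/m$.

Let $1/m\le\epsilon\le\pi$. Fewer than $\epsilon m/2$ disjoint sets can each have more than $2/(\epsilon p)$ vertices. We can therefore choose $\lceil\epsilon m/2\rceil\le\epsilon m$ disjoint $\epsilon$-pockets $P_i$ with
$$|P_i|\le\frac2{\epsilon p},\qquad \sum_i|P_i|\ge\frac{\epsilon^2n}2,\qquad\sum_i\mathrm{cut}(P_i)\le m. \tag{2}$$

**The effective objective.** For $v\in R\subseteq V$, let
$$c_R(v)=\min\{\mathrm{cut}(I):I\cap R=\{v\}\}$$
be the isolating cut value of $v$ (Dahlhaus et al., 1994). It is nondecreasing in $R$, at most $\deg(v)$, and at least 1 when $|R|\ge2$. Define $\kappa(v)=\mathbb E\,c_{L\cup\{v\}}(v)$. Since $m\ge2$, we have $1/2\le\kappa(v)\le\deg(v)$. Now put
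$$J(S)=\mathrm{cut}(S)+p\sum_v\kappa(v)\,\mathrm{err}_v(S),\qquad J^*=\min_SJ(S).$$
This has the form of the image restoration energy of Greig et al. (1989), with the true label probabilities in place of the observations. We measure how far $S$ is from a near-minimizer of $J$ by
$$\mathrm{gap}(S)=\min_{S'}\left[\frac{J(S')-J^*}m+\frac{|S\oplus S'|}n\right]\le1 .$$

**Theorem 2.1** *Consider a sequence of pairs $(G,p)$ satisfying (1) with $\Delta$ fixed and $p\to0$. The following are equivalent.*

*(a) $\pi\to0$.*

*(b) For all $\beta$ and all tie-breaking rules, $\mathbb E\,\mathrm{gap}(\hat S)\to0$.*

*(c) For all $\beta$ admitting sets $S$ with $\mathrm{cut}(S)=o(m)$ and $\mathrm{ex}(S)\to0$, and all tie-breaking rules, $\mathbb E\,\mathrm{ex}(\hat S)\to0$.*

*(d) For some fixed $\eta\in(0,1/2)$ and some tie-breaking rule, $\mathbb E\,\mathrm{ex}(\hat S)\to0$ when $\beta\equiv1-\eta$.*

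*(e) Some learning algorithm has expected error tending to zero uniformly over all noise-free targets $\beta=\mathbf 1_S$ with $\mathrm{cut}(S)\le m$.*

Both directions use the fractional multiflow theorem of Lovász (1976) and Cherkassky (1977). It states that for any $R\subseteq V$ there is a packing of paths between distinct vertices of $R$, within the capacities $w$, in which the paths ending at each $v\in R$ have total value $c_R(v)$. Fix one such packing for each $R$. Let $F_R(v,u)=F_R(u,v)$ be the value it sends between $v$ and $u$, with $F_R(v,v)=0$. Then for all $v\in R$ and $D\subseteq V$,
$$\sum_{u\in R}F_R(v,u)=c_R(v),\qquad \mathrm{cut}(D)\ge\sum_{v\in R\cap D}\ \sum_{u\in R\setminus D}F_R(v,u). \tag{3}$$

## 3. Direction #1: few pockets give robustness

Mincut can satisfy a wrong label by cutting out a set that isolates it. The danger is that one cheaper cut could serve several wrong labels, taking many unlabeled examples with it. We show that this saves almost nothing when $\pi$ is small.

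**Theorem 3.1** *For every $\beta$ and every tie-breaking rule,*
$$\mathbb E\,\mathrm{gap}(\hat S)\le C\Delta^{3/2}(\pi+p)^{1/12}.$$
*Moreover, for every $S\subseteq V$,*
$$\mathrm{ex}(\hat S)\le2\,\mathrm{gap}(\hat S)+\frac{2\,\mathrm{cut}(S)}m+2\Delta\sqrt{\mathrm{ex}(S)}. \tag{4}$$

The proof uses five lemmas. The first bounds the mincut value from above. The next three give a matching lower bound for cuts that stay near a fixed set, on any graph. The last shows that, when pockets are rare, every light cut is near one of a few fixed sets.

**Lemma 3.2** $\mathbb E\,\mathrm{cut}(\hat S)\le J^*\le\Delta m$.

**Proof:** Fix $S$. For each $v\in L$ whose label disagrees with $S$, take a set $I_v$ attaining $c_L(v)$. The symmetric difference of $S$ and all these sets is feasible. Its cut is at most $\mathrm{cut}(S)+\sum_v c_L(v)$, summed over the disagreeing $v$, and this bound has expectation $J(S)$. Finally, $J(\emptyset)\le p\,\mathrm{vol}(V)\le\Delta m$. ∎

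For the next two lemmas, fix an integer $K\ge8$ such that $r=K^2p\le1$.

**Lemma 3.3** *Let $T$ contain each vertex $v$ independently with probability $t(v)\le Kp$. Then*
$$\mathbb E\min_{D\supseteq T}\big[\mathrm{cut}(D)+r\,\mathrm{vol}(D)\big]\ge\Big(1-\frac1K\Big)\sum_vt(v)\kappa(v).$$

**Proof:** Let $R$ contain each vertex independently with probability $r$. Generate $T$ by keeping each $v\in R$ independently with probability $t(v)/r\le1/K$. Let $D$ be a minimizer, chosen as a function of $T$ alone. By (3) and $c_R(u)\le\deg(u)$,
$$\mathrm{cut}(D)\ \ge\ \sum_{v\in T}\sum_{u\in R\setminus D}F_R(v,u)\ \ge\ \sum_{v\in T}\sum_{u\in R\setminus T}F_R(v,u)\ -\ \mathrm{vol}\big(D\cap(R\setminus T)\big).$$
Given $T$, a vertex $u\notin T$ lies in $R$ with probability $(r-t(u))/(1-t(u))\le r$. So the subtracted term has expectation at most $r\,\mathbb E\,\mathrm{vol}(D)$.

Given $R$, the last double sum has expectation at least $(1-1/K)\sum_{v\in R}c_R(v)\,t(v)/r$. Since $r\ge p$, we have $\mathbb E[c_R(v)\mid v\in R]\ge\kappa(v)$. Averaging over $R$ gives the result. ∎

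For $A\subseteq V$, define the anchored objective
$$\Phi_A(S)=\mathrm{cut}(S)+r\,\mathrm{vol}(S\oplus A).$$
Let $A^*$ minimize $\Phi_A$ over all sets. Let $M_A$ be the minimum of $\Phi_A$ over feasible sets, and let $\mu(A)=\mathbb E\,M_A$.

**Lemma 3.4** *For every $A$, we have $\mu(A)\ge(1-4/K)\big[J(A^*)+r\,\mathrm{vol}(A^*\oplus A)\big]$.*

**Proof:** Draw $K$ independent labeled samples, and let $S_1,\dots,S_K$ attain $M_A$ for them. Let $h(v)$ count the sets $S_i$ containing $v$, and let $W_j=\{v:h(v)\ge j\}$ for $j=1,\dots,K$. Each vertex lies in as many $W_j$ as $S_i$. An edge $uv$ is cut by exactly $|h(u)-h(v)|$ of the $W_j$, and by at least that many $S_i$. Hence
$$\sum_i\Phi_A(S_i)\ \ge\ \sum_j\Phi_A(W_j)\ \ge\ (K-2)\,\Phi_A(A^*)+\Phi_A(W_1)+\Phi_A(W_K). \tag{5}$$

Put $D=W_1\oplus A^*$. By subadditivity,
$$\mathrm{cut}(D)+r\,\mathrm{vol}(D)\le\Phi_A(W_1)+\Phi_A(A^*).$$
The set $D$ contains every vertex outside $A^*$ that is labeled positive in some sample. For $v\notin A^*$ these events are independent, with probabilities $t(v)=1-(1-p\beta(v))^K$. Since $Kp\le1/K$, we have $(K-1)p\beta(v)\le t(v)\le Kp$. Lemma 3.3, with $t=0$ on $A^*$, now gives
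$$\mathbb E\,\Phi_A(W_1)\ge(K-2)\,p\sum_{v\notin A^*}\kappa(v)\beta(v)-\Phi_A(A^*).$$

Likewise, $W_K\oplus A^*$ contains every vertex of $A^*$ that is labeled negative in some sample, so
$$\mathbb E\,\Phi_A(W_K)\ge(K-2)\,p\sum_{v\in A^*}\kappa(v)(1-\beta(v))-\Phi_A(A^*).$$
Taking expectations in (5), we obtain
$$K\mu(A)\ge(K-4)\Big[\Phi_A(A^*)+p\sum_v\kappa(v)\,\mathrm{err}_v(A^*)\Big].$$
The bracket equals $J(A^*)+r\,\mathrm{vol}(A^*\oplus A)$. ∎

The next lemma is a standard lower-tail estimate.

**Lemma 3.5** *Let $X_1,\dots,X_q$ be functions of the labeled sample. Suppose that labeling a previously unlabeled vertex $v$ always raises each $X_i$ by an amount in $[0,b(v)]$. Then*
$$\mathbb E\max_i(\mathbb EX_i-X_i)\le\sqrt{2\sigma^2\ln q},\qquad\text{where }\sigma^2=p\sum_vb(v)^2 .$$

**Proof:** Reveal the vertices one at a time. Given the past, the Doob martingale increment of $X_i$ at $v$ has the form $Y-\mathbb EY$, where $0\le Y\le b(v)$ and $Y=0$ if $v$ is unlabeled. For $s>0$, the inequality $e^{-sY}\le1-sY+s^2Y^2/2$ gives $\mathbb Ee^{-s(Y-\mathbb EY)}\le e^{s^2pb(v)^2/2}$. Thus $\mathbb Ee^{s(\mathbb EX_i-X_i)}\le e^{s^2\sigma^2/2}$. By Jensen's inequality, the expected maximum is at most $(\ln q)/s+s\sigma^2/2$. Now optimize over $s$. ∎

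The last lemma combines ball growing (Leighton & Rao, 1999) with the duality between lengths and congestion, used as in Räcke (2008).

**Lemma 3.6** *Suppose $0<\epsilon\le1$ and $\pi<\epsilon^2/2$. There is a random family $\mathcal N$ of at most $2^{\epsilon m}$ sets such that, for every $S$,*
$$\mathbb E\min_{A\in\mathcal N}|S\oplus A|\le\epsilon n+8\epsilon\,\mathrm{cut}(S)/p .$$

**Proof:** A *routing* consists of at most $\epsilon m$ centers, at most $\epsilon n$ exempt vertices, and a simple path from each non-exempt vertex to a center. The load of an edge is the number of paths using it. We will find a random routing in which each edge $e$ has expected load at most $8\epsilon w(e)/p$.

This is enough. Group the non-exempt vertices by their centers, and let $\mathcal N$ consist of all unions of groups. Given $S$, take the union $A$ of the groups whose centers lie in $S$. Each vertex of $S\oplus A$ is either exempt or has a path crossing the cut of $S$, which gives the bound.

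Consider the finite game in which one player picks a routing, the other picks an edge $e$, and the payoff is $\mathrm{load}(e)/w(e)$. By the minimax theorem, it suffices to prove the following. For any edge lengths $\ell\ge0$ with $\sum_ew(e)\ell(e)=1$, some routing has total path length at most $8\epsilon/p$.

Let $\mathrm{dist}$ be shortest-path distance under $\ell$, and let $B(x,t)$ be the closed ball. If the points of a set $X$ are pairwise at least $2b$ apart, then
$$\int_0^b\sum_{x\in X}\mathrm{cut}(B(x,t))\,dt\le1. \tag{6}$$
To see this, put $f_x(u)=\max\{0,b-\mathrm{dist}(x,u)\}$. An edge $uv$ contributes $w(uv)\sum_x|f_x(u)-f_x(v)|$ to the integral. At most one $f_x$ is nonzero at any vertex. If only one $x$ contributes to the sum, it is at most $\ell(uv)$ by the triangle inequality. If $x$ contributes at $u$ and $x'\ne x$ at $v$, the sum is $2b-\mathrm{dist}(x,u)-\mathrm{dist}(x',v)\le\ell(uv)$. This proves (6).

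Let $s=\epsilon/m$, and let $X$ be a maximal set of vertices pairwise at least $2s$ apart. If $|X|\ge2$, each ball of radius less than $s$ around a point of $X$ has cut at least 1. So (6) gives $|X|\le m/\epsilon$, which also holds if $|X|=1$.

The balls $B(x,2s)$, $x\in X$, cover $V$. Call $x$ *heavy* if its ball has at least $\epsilon^2/p$ vertices. Declare a vertex exempt if it lies in no heavy point's ball. There are at most $(m/\epsilon)(\epsilon^2/p)=\epsilon n$ exempt vertices.

Let the centers be a maximal set $Z$ of heavy points pairwise at least $6s$ apart. Each non-exempt vertex is within $8s$ of $Z$. Routing along shortest paths therefore gives total length at most $8sn=8\epsilon/p$.

It remains to bound $|Z|$. By (6), there is a $t\in[2s,3s)$ with $\sum_{z\in Z}\mathrm{cut}(B(z,t))\le m/\epsilon$. These balls are disjoint, and each has at least $\epsilon^2/p$ vertices. If $|Z|\ge\epsilon m$, at least $\epsilon m/2$ of them have cut at most $2/\epsilon^2$. This would give $\pi\ge\epsilon^2/2$, a contradiction. ∎

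**Proof of Thm 3.1:** Let $\epsilon=2\sqrt{\pi+p}$ and $K=\lfloor\epsilon^{-1/6}\rfloor$. We may assume $K\ge8$, since otherwise the first bound is trivial for large $C$. Then $r=K^2p\le1$ and $\pi<\epsilon^2/2$.

Draw $\mathcal N$ from Lemma 3.6 independently of the sample, and let $A\in\mathcal N$ be nearest to $\hat S$. By Lemma 3.2, $\mathbb E|\hat S\oplus A|\le9\epsilon\Delta n$. Cauchy–Schwarz and Jensen's inequality then give
$$e_1:=r\,\mathbb E\,\mathrm{vol}(\hat S\oplus A)\le3K^2\Delta^{3/2}\sqrt\epsilon\,m .$$

For any set $B$, adding a label at $v$ cannot lower $M_B$. It raises $M_B$ by at most $(1+r)\deg(v)\le2\deg(v)$, because we can flip $v$ alone. Lemma 3.5, applied conditionally on $\mathcal N$, gives
$$e_2:=\mathbb E\max_{B\in\mathcal N}\big(\mu(B)-M_B\big)\le3\Delta\sqrt\epsilon\,m .$$

Since $\hat S$ is feasible, $M_A\le\mathrm{cut}(\hat S)+r\,\mathrm{vol}(\hat S\oplus A)$. Hence $\mathbb E\,\mu(A)\le J^*+e_1+e_2$. Now apply Lemma 3.4, using $(1-4/K)^{-1}\le1+8/K\le2$:
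$$\mathbb E\big[J(A^*)-J^*+r\,\mathrm{vol}(A^*\oplus A)\big]\le8\Delta m/K+2e_1+2e_2 .$$
All degrees are at least 1 and $r\ge m/n$, so
$$\frac mn|\hat S\oplus A^*|\le r\,\mathrm{vol}(\hat S\oplus A)+r\,\mathrm{vol}(A^*\oplus A).$$
Taking $S'=A^*$ in the definition of the gap yields
$$\mathbb E\,\mathrm{gap}(\hat S)\le\frac{8\Delta}K+\frac{3e_1+2e_2}m\le31\,\Delta^{3/2}\epsilon^{1/6}.$$

For (4), let $J_0=p\sum_v\kappa(v)\min\{\beta(v),1-\beta(v)\}$. The summands of $\mathrm{ex}$ lie in $[0,1]$, and $1/2\le\kappa(v)\le\deg(v)$. So by Cauchy–Schwarz, every set $S$ satisfies
$$\tfrac m2\,\mathrm{ex}(S)\le J(S)-J_0\le\mathrm{cut}(S)+\Delta m\sqrt{\mathrm{ex}(S)} .$$
Let $S'$ attain $\mathrm{gap}(\hat S)$. Then
$$\mathrm{ex}(\hat S)\le\mathrm{ex}(S')+\frac{|\hat S\oplus S'|}n\le2\,\mathrm{gap}(\hat S)+\frac{2(J^*-J_0)}m,$$
and $J^*\le J(S)$ finishes the proof. ∎

### 3.1 Discussion

When pockets are rare, the infinite edge at a labeled vertex $v$ acts like an edge of weight $\kappa(v)$, the price of isolating $v$. This price is the same for right and wrong labels, so mincut prefers to isolate the minority, however narrow the majority is.

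Blum and Chawla warn that mincut may cut just around a labeled example and give everything else to the other class. The same behavior is what removes noise. The term $\mathrm{cut}(S)/m$ in (4) accounts for the case they have in mind, where the true boundary costs more than isolating the labels behind it.

## 4. Direction #2: many pockets rule it out

A pocket as in (2) receives a bounded number of labels on average, so with constant probability all of them are wrong. We show that enough wrong labels then capture half of the pocket, whatever happens outside it.

**Theorem 4.1** *Let $\beta\equiv1-\eta$ with $0<\eta<1/2$. For every tie-breaking rule,*
$$\mathbb E\,|V\setminus\hat S|\ge(\eta\pi)^{C/\pi}\,n .$$

We need a weighted form of the VC bound of Kleinberg (2000) and Kleinberg et al. (2004). We include a proof for completeness.

**Lemma 4.2** *For $k\ge1$, the sets of cut at most $k$ have VC-dimension at most $4k$.*

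**Proof:** Suppose $R$ is shattered and $|R|\ge2$. By (3), every $R'\subseteq R$ satisfies $k\ge\sum_{v\in R'}\sum_{u\in R\setminus R'}F_R(v,u)$. Averaging over all $R'$ gives $k\ge\frac14\sum_{v\in R}c_R(v)\ge|R|/4$. ∎

**Proof of Thm 4.1:** Take the pockets in (2) with $\epsilon=\pi$, and let $P$ be one of them. Call a subset of $P$ a *net* if it meets every $Q\subseteq P$ with $|Q|\ge|P|/2$ and $\mathrm{cut}(Q)\le2/\pi$.

By Haussler and Welzl (1987), in a class of VC-dimension $k$, a sample of $O(k)$ independent points meets every member of measure at least $1/2$, with probability at least $1/2$. So there is a $t=O(1/\pi)$ such that a uniform subset of $P$ of size $t'=\min\{t,|P|\}$ is a net with probability at least $1/2$.

The probability that $P$ has exactly $t'$ labels, all negative, is
$$\binom{|P|}{t'}(\eta p)^{t'}(1-p)^{|P|-t'}\ \ge\ \Big(\frac{\eta p|P|}{t'}\Big)^{t'}e^{-2p|P|}\ \ge\ \Big(\frac{\eta\pi}t\Big)^te^{-4/\pi}.$$
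Given this event, the labeled vertices form a uniform subset of size $t'$. Suppose the event occurs and they form a net.

Let $Q=\hat S\cap P$. Since $P$ has no positive label, $\hat S\setminus P$ is feasible. Writing $w(\cdot,\cdot)$ for the weight between two sets, minimality of $\hat S$ gives
$$w(Q,V\setminus\hat S)\le w(Q,\hat S\setminus P)\le\mathrm{cut}(P).$$
Thus $\mathrm{cut}(Q)\le2/\pi$. But $Q$ avoids the net, so $|Q|<|P|/2$. Summing over the pockets,
$$\mathbb E|V\setminus\hat S|\ge\frac{\pi^2n}8\Big(\frac{\eta\pi}t\Big)^te^{-4/\pi}.$$
Since $\eta\pi\le1/2$ and $t=O(1/\pi)$, this is at least $(\eta\pi)^{C/\pi}n$. ∎

Pockets also determine what an arbitrary algorithm can learn without noise.

**Theorem 4.3** *Let $\mathcal E$ be the minimax expected fraction of misclassified vertices, over noise-free targets $S$ with $\mathrm{cut}(S)\le m$. Then*
$$\tfrac14\pi^2e^{-4/\pi}\le\mathcal E\le C\pi^{1/4}.$$

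**Proof:** For the lower bound, let $S$ be a uniformly random union of the pockets in (2), with $\epsilon=\pi$. Then $\mathrm{cut}(S)\le m$. Each pocket is entirely unlabeled with probability at least $e^{-4/\pi}$. In that case any algorithm errs on each of its vertices with probability $1/2$.

For the upper bound, let $\epsilon=2\sqrt\pi$, which we may assume is at most 1. Draw $\mathcal N$ from Lemma 3.6. Output the member $\hat A$ that minimizes the training error $X_A=|L\cap(A\oplus S)|$. For fixed $A$ we have $\mathbb EX_A=p|A\oplus S|$. Comparing $\hat A$ with the member nearest to $S$, and using Lemma 3.5 with $b\equiv1$, we get
$$p\,\mathbb E|\hat A\oplus S|\le9\epsilon m+\sqrt{2\epsilon}\,m .$$
Dividing by $m$ gives the result. ∎

**Proof of Thm 2.1:** Theorem 3.1 gives (a)⇒(b), and (4) gives (b)⇒(c). Taking $S=V$ gives (c)⇒(d). When $\beta\equiv1-\eta$ we have $\mathrm{ex}(\hat S)=(1-2\eta)|V\setminus\hat S|/n$, so Theorem 4.1 gives (d)⇒(a). Theorem 4.3 gives (a)⇔(e). ∎

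### 4.1 Discussion

The VC bound promises vanishing error only for targets of cut $o(m)$. Condition (e) says that mincut tolerates noise exactly on the graphs where this promise can be improved to cut $m$.

The second-moment assumption in (1) cannot be weakened to bounded average degree. Let $n=m^2$ and $p=1/m$. Take a star on $m^2-m$ vertices with unit weights and a star on $m$ vertices with weights $m$. Join their centers by an edge of weight $m/2$. The average degree is at most 5. A set of bounded cut consists of boundedly many leaves or is the complement of such a set, so $\pi\to0$.

Now let $\beta\equiv1-\eta$. With high probability both centers are unlabeled. The large star then costs $(\eta+o(1))m$ if its center is positive and $(1-\eta+o(1))m$ if it is negative. For $\eta<1/4$ the difference exceeds $m/2$, and the error tends to zero. However, with probability tending to $\eta/e$, the only label in the small star is negative. For $\eta>1/4$, mincut then makes both centers negative, and with them almost every vertex. So on this graph the noise rate does matter.

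## 5. Analysis of Specific Graphs

### 5.1 Standard graphs

Suppose $\mathrm{cut}(S)\ge\phi(|S|)$ for all nonempty $S$ with $|S|\le n/2$, where $\phi$ is a fixed function increasing to infinity. If $\pi>1/m$ there are two disjoint $\pi$-pockets, and the smaller one gives $\phi(\pi/p)\le1/\pi$. Hence $\pi\to0$ whenever $p\to0$ and $m\to\infty$. This covers expanders, and cubical grids of any fixed dimension $d\ge2$, where $\phi(s)$ is of order $s^{1-1/d}$ (Bollobás & Leader, 1991).

Blum et al. (2004) suggest building the graph as a minimum spanning tree. For Euclidean data of fixed dimension, this tree has bounded degree. The next result shows that plain mincut on it cannot have vanishing error under noise.

**Theorem 5.1** *Every unweighted tree of maximum degree $\Delta$ has $\pi\ge1/(4\Delta+4)$.*

**Proof:** Root the tree. Repeatedly choose a lowest vertex whose remaining subtree has at least $1/p$ vertices, and detach that subtree. Each piece has at most $(\Delta+1)/p$ vertices, and fewer than $1/p$ vertices are left at the end. So the number of pieces is $k\ge(m-1)/(\Delta+1)\ge m/(2\Delta+2)$. At most $k$ edges were removed, so the cuts of the pieces sum to at most $2k$. At least half of them have cut at most 4. ∎

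### 5.2 Random geometric graphs

Blum and Chawla's Mincut-$\delta$ joins two examples when they are within distance $\delta$. They report good behavior under noise when $\delta$ is chosen so that the largest component holds half the data. For uniform data, this is the regime of constant average degree above the percolation threshold. We show that mincut on the largest component is robust at every fixed degree in that regime.

Scale so that $\delta=1$. Let the examples be a Poisson process of intensity $\lambda$ in the cube $[0,N^{1/d}]^d$, where $d\ge2$. Let $\theta(\lambda)$ be the percolation probability and $\lambda_c$ the critical intensity. We use two known facts (Meester & Roy, 1996; Penrose, 2003). First, $\theta$ is continuous on $(\lambda_c,\infty)$. Second, for $\lambda>\lambda_c$, the size of the largest component divided by $N$ tends to $\lambda\theta(\lambda)>0$ in probability.

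**Theorem 5.2** *Fix $\lambda>\lambda_c$ and any measurable $\beta_0:[0,1]^d\to[0,1]$, and let $\beta(x)=\beta_0(x/N^{1/d})$. Let $G$ be the largest component, with unit weights. If $p\to0$ and $pN^{1/d}\to\infty$, then $\mathbb E\,\mathrm{ex}(\hat S)\to0$.*

**Proof:** Write $\rho=\lambda\theta(\lambda)$, so that $n/N\to\rho$ in probability. By the ergodic theorem, (1) holds with a fixed $\Delta$ with high probability.

Approximate $\{\beta_0>1/2\}$ in measure by a finite union of boxes, and let $S$ be the set of vertices in the rescaled union. This makes $\mathrm{ex}(S)$ as small as we like, while $\mathbb E\,\mathrm{cut}(S)=O(N^{1-1/d})=o(pN)$. By Theorem 3.1, it remains to show that $\pi\to0$ in probability.

Fix $\epsilon\in(0,1)$, and set $\gamma=\epsilon^2\rho/8$, $a_0=5/(\epsilon\rho)$ and $k=\lceil4a_0\rho^2/\gamma\rceil$. Call a cube of volume $a$ *sturdy* if, after deleting any $k$ or fewer of its points, the graph inside it still has a component with at least $(\rho-\gamma)a$ points.

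A cube is sturdy with probability tending to 1 as $a\to\infty$, by the sprinkling argument of Aizenman et al. (1983). Choose $\lambda'\in(\lambda_c,\lambda)$ with $\lambda'\theta(\lambda')>\rho-\gamma$, and keep each point with probability $\lambda'/\lambda$. If the cube is not sturdy, then with conditional probability at least $(1-\lambda'/\lambda)^k$ the thinned graph has no component of the required size. But the thinned process has intensity $\lambda'$, so this last event has probability tending to 0.

Tile the domain by congruent cubes of volume $a\in[a_0/p,2a_0/p]$, which is possible since $pN\to\infty$. With high probability, the cubes that are not sturdy have total volume $o(N)$.

Suppose that $\pi\ge\epsilon$, and take the pockets in (2). Let $X$ be the set of endpoints of their outgoing edges, so $|X|\le2m$. The cubes containing more than $k$ points of $X$ have total volume at most $4a_0n/k$. Every other sturdy cube contains a connected set that avoids $X$ and has at least $(\rho-\gamma)a>2/(\epsilon p)$ points. Such a set cannot meet a pocket, because it would have to lie inside that pocket and is too large.

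These connected sets cover at least $(\rho-2\gamma-o(1))N$ points. The pockets cover at least $\epsilon^2n/2=(4\gamma-o(1))N$ more. So at least $(\rho+2\gamma-o(1))N$ points lie in components of size at least $1/p$.

On the other hand, for fixed $j$, the ergodic theorem shows that the points of the infinite process lying in clusters of size at least $j$ have a limiting density. This density decreases to $\rho$ as $j\to\infty$. Since $1/p\to\infty$, the count above is at most $(\rho+\gamma)N$ with high probability. Hence $\Pr[\pi\ge\epsilon]\to0$. ∎

In terms of the number of labels, the hypothesis reads $m\ll n\ll m^{d/(d-1)}$. The first inequality keeps the wrong labels far enough apart to be isolated separately. The second keeps the true boundary cheap.

## 6. Conclusions

Under assumption (1), at vanishing label rates, the robustness of graph mincut to label noise is decided by the density of pockets. When pockets are rare, the algorithm fits every label and still approximately minimizes a weighted true error plus the cut. When they are common, it fails at every positive noise rate.

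Our finite-sample bounds are polynomial in $\pi$ on one side and exponentially small on the other, and we have not optimized them. We also require the graph to be built without reference to $L$. This excludes Blum and Chawla's Mincut-3, which links each example to its nearest labeled neighbor. Sharp rates, graphs that depend on $L$, and problems with more than two classes remain open.
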